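# Worst-case discretization error of posterior moments for isotropic log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posterior computation for a log Gaussian Cox process usually replaces the Gaussian field by a step function. For a fixed point pattern, we study how fast posterior moments converge when no smoothness is assumed. For homogeneous, almost surely continuous fields the convergence can be arbitrarily slow. For isotropic fields with bounded variance and Lipschitz mean, cells of size $\varepsilon$ give error $O(\varepsilon^{1/2})$ in the plane and $O(\varepsilon)$ in higher dimensions, uniformly over continuous covariance functions. The planar rate is sharp, and for a fixed field almost sure continuity gains exactly one logarithm. On the unit square, the worst-case rate of the usual grid with $N$ cells is thus $N^{-1/4}$. A randomized discretization adapted to the observed points and prediction sites attains $N^{-1}$ up to logarithms, and this exponent is optimal.

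*Keywords:* Bayesian inference, discretization, isotropy, log Gaussian Cox process, lower bound, random waves.

## 1 Introduction

A log Gaussian Cox process (LGCP) is a Poisson process whose log intensity is a Gaussian field $Y$ (Møller, Syversveen and Waagepetersen, 1998). In computations, $Y$ is commonly replaced by a step function. Waagepetersen (2004) proved that the resulting posterior expectations converge as the cells shrink, provided that the centred field is homogeneous and almost surely continuous. His theorem gives no rate, and his data example shows considerable sensitivity to the grid.

Later rates depend on the smoothness of $Y$. Simpson et al. (2016) obtain first order convergence in Hellinger distance for the lattice approximation when the field is sufficiently smooth. Bolin, Saduakhas and Simas (2025) give smoothness-dependent rates on metric graphs. Such arguments control the likelihood error path by path, as in Cotter, Dashti and Stuart (2010), and the bounds deteriorate as the paths get rougher.

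In this paper it is shown that isotropy alone gives a rate for posterior moments in dimension $d\ge2$ (Theorem 1), whereas Waagepetersen's assumptions give none (Theorem 2). The variance is bounded and the mean is Lipschitz throughout. In the plane, the uniform rate is the square root of the cell size $\varepsilon$, and a fixed continuous field has error $o(\varepsilon^{1/2}/\log(1/\varepsilon))$. Both statements are optimal for square grids. For almost all configurations of points, other reasonably fine partitions chosen before seeing the data do no better with the same number of cells (Theorem 3). Adapting a random partition of the unit square to the data raises the exponent of the number of cells from $1/4$ to the optimal value $1$ (Theorem 4).

## 2 Comparison of posteriors

Let $S\subset\mathbb R^d$ be a compact observation window with $|S|>0$, and let $x\subset S$ be the finite observed pattern. For a function $y$ on $S$, put
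$$\Lambda(y)=\int_Se^{y(u)}\,du,\qquad p(x|y)=e^{|S|-\Lambda(y)}\prod_{\xi\in x}e^{y(\xi)}.$$
For a measurable Gaussian field $Y=m+\delta$ with mean $m$, posterior expectations are $\mathbb E[h(Y)|x]=\mathbb E[h(Y)p(x|Y)]/\mathbb Ep(x|Y)$.

Fix a finite set $V$ with $x\subseteq V\subset S$, and let $q=\operatorname{card}(V)$. We consider the *moment functionals*
$$h(y)=\Lambda(y)^l\prod_{z\in V}y(z)^{k_z}e^{\beta_zy(z)},$$
with integers $l,k_z\ge0$ and real $\beta_z$. They give the joint moments of the field, the intensity and the total intensity. We write
$$F(y)=h(y)p(x|y)=G(y_V)\Psi(\Lambda(y)),\qquad \Psi(t)=t^le^{-t},$$
where $y_V=(y(z))_{z\in V}$. Every derivative of $\Psi$ is bounded on $[0,\infty)$, and every derivative of $G$ grows at most exponentially.

A *partition* $D=\{C_i\}_{i\in I}$ divides $S$ into finitely many Borel cells, each indexed by a point $i\in C_i$ called its *tag*. Let $u^D$ be the tag of the cell containing $u$. The discretized field is $Y^D(u)=Y(u^D)$, and the *mesh* is $\varepsilon=\sup_u|u^D-u|$. The error is
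$$\mathcal E(D)=\big|\mathbb E[h(Y^D)|x]-\mathbb E[h(Y)|x]\big|.$$
If $D$ is drawn at random, independently of $Y$, then $\mathcal E(D)$ denotes the mean of this absolute error over $D$.

Fix $M>0$. Means and variances are bounded by $M$ in absolute value, and the mean of the undiscretized field is $M$-Lipschitz. Constants $C$, including those implied by $O(\cdot)$, depend only on $S,x,V,h$ and $M$ unless otherwise stated. Let $\omega$ be Lebesgue measure on $S$ plus counting measure on $V$. For functions on $S\times S$, $\|\cdot\|_r$ is the norm of $L^r(\omega\otimes\omega)$.

The first lemma applies the Gaussian interpolation method of Slepian and Kahane (see Kahane, 1985).

**Lemma 1.** *Let $Y,Y'$ be Gaussian fields on $S$, each either a step function or mean square continuous. Let their means be $m,m'$ and their covariances $\Gamma,\Gamma+b$. Then $\mathbb E|F(Y)|\le C$ and $\mathbb Ep(x|Y)\ge1/C$. Both $|\mathbb EF(Y')-\mathbb EF(Y)|$ and $|\mathbb E[h(Y')|x]-\mathbb E[h(Y)|x]|$ are at most*
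$$C\Big(\int|m'-m|\,d\omega+\int|b(u,u)|\,\omega(du)+\|b\|_1\Big).$$
*Here $C$ does not depend on the positions of the points of $V$.*

*Proof.* We have $|F|\le C|G|$, and Jensen's inequality bounds $\mathbb Ep(x|Y)$ from below. Since $h=1$ is a moment functional, it remains to compare $\mathbb EF(Y')$ with $\mathbb EF(Y)$.

Suppose first that both fields are step functions. Pass to a common refinement with cells $C_i$, and regard $F$ as a function of the cell values $y_i$. Put $w_i=|C_i|$ and $\omega_i=\omega(C_i)$. Differentiating $\Psi(\Lambda)$ in $y_i$ produces a factor $w_ie^{y_i}$. Differentiating $G$ in $y_i$ gives zero unless $C_i$ meets $V$, in which case $\omega_i\ge1$. Hence, by Hölder's inequality, every Gaussian vector with means and variances bounded by $M$ satisfies
$$\mathbb E|\partial_{i_1}\cdots\partial_{i_r}F|\le C\prod_{i\in\{i_1,\dots,i_r\}}\omega_i,\qquad r\le4, \tag{1}$$
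where repeated indices are counted once.

Let $Y_t$ have mean $m+t(m'-m)$ and covariance $\Gamma+tb$. Then
$$\frac d{dt}\mathbb EF(Y_t)=\sum_i(m_i'-m_i)\mathbb E\partial_iF(Y_t)+\frac12\sum_{i,j}b_{ij}\mathbb E\partial_i\partial_jF(Y_t), \tag{2}$$
and the claim follows from (1).

If $Y$ is mean square continuous and the mesh of $D$ tends to zero, then $Y^D_V\to Y_V$ and $\Lambda(Y^D)\to\Lambda(Y)$ in $L^1$. The variables $F(Y^D)$ are bounded in $L^2$, so $\mathbb EF(Y^D)\to\mathbb EF(Y)$. Means and covariances converge uniformly, so the inequality passes to the limit. $\square$

## 3 Rates of convergence for isotropic fields

Let $\mathcal C_d$ be the set of continuous functions $c$ on $[0,\infty)$ such that $c(0)\le M$ and $c(|u-v|)$ is a covariance on $\mathbb R^d$. We call $\delta$ *isotropic* if it has such a covariance, and then write $\mathcal E(D,c)$ for the error. Note that $\mathcal C_d\subseteq\mathcal C_3\subseteq\mathcal C_2$ for $d\ge3$.

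By Schoenberg (1938), functions in $\mathcal C_2$ and $\mathcal C_3$ have the form
$$c(t)=\int_{[0,\infty)}\Omega(\lambda t)\,\nu(d\lambda),$$
where $\nu$ is a positive measure of mass $c(0)$. For $\mathcal C_2$, $\Omega$ is the Bessel function $J_0$, and we put $\gamma=1/2$. For $\mathcal C_3$, $\Omega(t)=\sin(t)/t$, and we put $\gamma=1$. The following regularity away from the origin is classical; see also Gneiting (1999).

**Lemma 2.** *For $0<t\le t'$,*
$$|c(t')-c(t)|\le Ct^{-\gamma}\int_{(0,\infty)}\lambda^{-\gamma}\min\{1,\lambda(t'-t)\}\,\nu(d\lambda)\le Cc(0)\Big(\frac{t'-t}t\Big)^\gamma .$$

*Proof.* Use $|\Omega(r)|+|\Omega'(r)|\le Cr^{-\gamma}$ and $\min(1,r)\le r^\gamma$. $\square$

**Theorem 1.** *Let $d\ge2$, let $m$ be $M$-Lipschitz, and let $c\in\mathcal C_d$.*

*(i) Every partition of mesh $\varepsilon$ satisfies $\mathcal E(D,c)\le C\varepsilon^\gamma$, where $\gamma=1$ if $c\in\mathcal C_3$ and $\gamma=1/2$ otherwise. The constant does not depend on $c$ or $m$.*

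*(ii) If $d=2$ and $\delta$ is almost surely continuous, then for this fixed field $\mathcal E(D,c)=o(\varepsilon^{1/2}/\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* The error is bounded, so we may assume that $\varepsilon\le1$ and that distinct points of $V$ are more than $4\varepsilon$ apart. Apply Lemma 1 with $Y'=Y^D$. The means differ by at most $M\varepsilon$, and
$$b(u,v)=c(|u^D-v^D|)-c(|u-v|)$$
vanishes on the diagonal.

The set $\{0<|u-v|<4\varepsilon\}$ has $\omega\otimes\omega$-measure $O(\varepsilon^d)$. If $|u-v|\ge4\varepsilon$, then $|u^D-v^D|$ is at least $|u-v|/2$ and differs from $|u-v|$ by at most $2\varepsilon$. Since $|u-v|^{-\gamma}$ is $\omega\otimes\omega$-integrable off the diagonal, Lemma 2 gives
$$\mathcal E(D,c)\le C\varepsilon+C\int_{(0,\infty)}\lambda^{-\gamma}\min(1,\lambda\varepsilon)\,\nu(d\lambda). \tag{3}$$
This proves (i).

For (ii), use the representation with $J_0$. Choose $t_0$ such that $|J_0|\le1/2$ on $[t_0,\infty)$, and let $z$ be a Lebesgue density point of $S$. For large $\lambda$, the set $B_\lambda=\{u\in S:|u-z|\le\lambda^{-1/2}\}$ has area at least $1/\lambda$. It therefore contains at least $\lambda/(\pi t_0^2)$ points at mutual distances at least $t_0/\lambda$. Any two of these satisfy
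$$\mathbb E(\delta(u)-\delta(v))^2=2\int\{1-J_0(\lambda'|u-v|)\}\,\nu(d\lambda')\ge\nu([\lambda,\infty)).$$
Sudakov's inequality states that $n$ centred jointly Gaussian variables at mutual $L^2$-distances at least $r$ have expected maximum at least $r\sqrt{\log n}/C$ (Ledoux and Talagrand, 1991). Thus
$$\nu([\lambda,\infty))\log\lambda\le C\Big(\mathbb E\sup_{u\in B_\lambda}|\delta(u)-\delta(z)|\Big)^2 .$$
The right side tends to zero by dominated convergence, because a continuous Gaussian field on $S$ has an integrable supremum norm. Splitting the integral in (3) at $\lambda=\varepsilon^{-1/2}$ bounds it by $M\varepsilon^{3/4}+\varepsilon^{1/2}\nu([\varepsilon^{-1/2},\infty))$, which proves (ii). $\square$

**Remark 1.** The proof also gives $|\mathbb EF(Y^D)-\mathbb EF(Y)|\le C\varepsilon^\gamma$ uniformly in $\theta=(m,c)$, and the marginal likelihoods are at least $1/C$. Integrating over $\theta$ shows that (i) holds under any proper prior on the admissible pairs $(m,c)$. It also shows that the two posteriors of $\theta$ are within $C\varepsilon^\gamma$ in total variation. The prior on the range and smoothness is unrestricted.

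**Remark 2.** The exponent $1$ cannot be raised. For $\delta=0$, linear $m$ and $h(y)=y(s)$, the error is $|m(s^D)-m(s)|$. The exponent $1/2$ is treated next.

## 4 Lower bounds

In this section $m$ is constant, $h(y)=y(s)$ and $V=x\cup\{s\}$. We first show that homogeneity cannot replace isotropy. For $d=1$ the two notions coincide, so the restriction $d\ge2$ is also necessary.

**Theorem 2.** *Let $d\ge1$, let $D^k$ be any deterministic partitions with mesh tending to zero, and let $0<\eta_k\to0$. For every $x$ and $s$ there is a homogeneous, almost surely continuous $\delta$ with $\limsup_k\mathcal E(D^k)/\eta_k=\infty$.*

*Proof.* Let $\delta$ have covariance $\Gamma$ and constant variance $\sigma^2$. Gaussian integration by parts gives
$$\mathbb E[Y(s)|x]=m+\sum_{\xi\in x}\Gamma(s,\xi)-\int_S\Gamma(s,u)\rho(u)\,du,\qquad\rho(u)=\mathbb E[e^{Y(u)}|x].$$
The same identity holds for $Y^D$, with covariance $\Gamma+b$ and posterior intensity $\rho^D$.

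Apply Lemma 1 to the functional $e^{y(u)}$, with $u$ added to $V$. Comparison with the constant field $m$ gives $|\rho^D-e^m|\le C\sigma^2$. Comparison of $Y^D$ with $Y$, integrated over $u$, gives $\int_S|\rho^D-\rho|\le C\|b\|_1$. Hence
$$\mathbb E[Y^D(s)|x]-\mathbb E[Y(s)|x]=\sum_{\xi\in x}b(s,\xi)-e^m\int_Sb(s,u)\,du+O(\sigma^2\|b\|_1). \tag{4}$$

Let $a_j=a2^{-j^2}$ with $0<a\le M$, and put
$$\delta(u)=\sum_{j\ge1}\sqrt{a_j}\,\big(A_j\cos\langle\zeta_j,u\rangle+B_j\sin\langle\zeta_j,u\rangle\big),$$
with independent standard normal coefficients. For any frequencies $\zeta_j$, the series converges uniformly almost surely. Its covariance is $\sum_ja_j\cos\langle\zeta_j,u-v\rangle$.

Given $\zeta_1,\dots,\zeta_{j-1}$, choose $k_j>k_{j-1}$ so large that $\eta_{k_j}\le a_j/j$ and that, for $D^{k_j}$, the first $j-1$ terms contribute at most $a_j/j$ to $\sup|b|$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\zeta$ such that $\langle\zeta,z\rangle$ is within $1/j$ of $2\pi\mathbb Z$ whenever $z$ is a tag of $D^{k_j}$ or a point of $V$. By the Riemann–Lebesgue lemma, we may choose such a $\zeta_j$ with $|\int_Se^{i\langle\zeta_j,u\rangle}du|\le1/j$.

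Since $\sum_{i>j}a_i=o(a_j)$, the partition $D^{k_j}$ has
$$b(s,\xi)=o(a_j),\qquad \int_Sb(s,u)\,du=a_j(|S|+o(1)),\qquad\|b\|_1=O(a_j).$$
So (4) equals $-a_j(e^m|S|+O(a)+o(1))$. Taking $a$ small completes the proof. $\square$

Now let $d=2$, $x\ne\emptyset$ and $s\notin x$. Fix $\xi_1\in x$ and put
$$t_1=|s-\xi_1|,\qquad\Delta(D)=\min_{\xi\in x}\big||s^D-\xi^D|-t_1\big|.$$
The next lemma shows that a random wave with wavelength somewhat below $\Delta(D)$ makes this distortion visible in the posterior mean, whatever other isotropic field is present.

**Lemma 3.** *There is a constant $K\ge1$ with the following property. Let $D$ be deterministic with mesh $\varepsilon$, and suppose that $L\ge K$, $L\Delta(D)\ge K$ and $\varepsilon^2L^{1/2}\le1/K$. Let $c_0\in\mathcal C_2$, $0<a\le M-c_0(0)$ and $c_\lambda(t)=c_0(t)+aJ_0(\lambda t)$. Then*
$$\frac1L\int_L^{2L}\mathcal E(D,c_\lambda)\,d\lambda\ge\frac a{K\sqrt L}-\frac KL .$$

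*Proof.* For large $K$, both $\varepsilon$ and $L^{-1/2}$ are small compared with the distances between points of $V$. Write $R_D(\lambda)$ and $R(\lambda)$ for the discretized and exact posterior means under $c_\lambda$.

*Step 1: expansion of $R_D$.* The covariance matrix of the field at the tags is $\Sigma+b$, where
$$\Sigma_{ij}=c_0(|i-j|)+a1(i=j),\qquad b_{ij}=aJ_0(\lambda|i-j|)1(i\ne j).$$
The matrix $\Sigma$ is a covariance matrix and does not depend on $\lambda$. Using $J_0(r)^2\le C/r$ and splitting at $|u-v|=4\varepsilon$ as in Theorem 1, we get
$$\|b\|_2^2=\sum_{i,j}b_{ij}^2\omega_i\omega_j\le Ca^2(\varepsilon^2+\lambda^{-1}).$$

Interpolate along $\Sigma+tb$. By (1) and (2), the first derivative of $\mathbb EF(Y_t)$ is $O(\|b\|_2)$. Apply (2) twice and distinguish whether the two index pairs share zero, one or two indices. The second derivative is then bounded by a constant times
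$$\Big(\sum_{i,j}|b_{ij}|\omega_i\omega_j\Big)^2+\sum_i\omega_i\Big(\sum_j|b_{ij}|\omega_j\Big)^2+\sum_{i,j}b_{ij}^2\omega_i\omega_j\le C\|b\|_2^2 .$$
The same bounds hold for $\mathbb Ep(x|Y_t)$, which is at least $1/C$. So the posterior mean has second derivative $O(\|b\|_2^2)$.

Put $U_i=\operatorname{card}(x\cap C_i)-w_ie^{y_i}$ and $i_0=s^D$. Then $\partial_ip=U_ip$, and $\partial_i\partial_jp=U_iU_jp$ for $i\ne j$. The first derivative of the posterior mean at $t=0$ is therefore
$$\sum_jb_{i_0j}\mathbb E[U_j|x]+\frac12\sum_{i\ne j}b_{ij}\operatorname{Cov}(y_{i_0},U_iU_j|x),$$
with posterior moments computed under $\Sigma$. The product of the two counts is constant and drops out of the covariance. The derivative thus equals
$$\sum_{\xi\in x}b_{i_0\xi^D}+\sum_{i,j}b_{ij}g_{ij}\omega_iw_j,$$
where the $g_{ij}$ are bounded by $C$ and do not depend on $\lambda$. By Taylor's formula,
$$\begin{aligned}R_D(\lambda)={}&R_D^0+a\sum_{\xi\in x}J_0(\lambda|s^D-\xi^D|)\\&+a\iint_{|u-v|\ge4\varepsilon}J_0(\lambda|u^D-v^D|)\,g(u,v)\,\omega(du)\,dv+O(a\varepsilon^2+\lambda^{-1}),\end{aligned} \tag{5}$$
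where $R_D^0$ and $g$ are bounded by $C$ and do not depend on $\lambda$.

*Step 2: isolating the distance $t_1$.* Define
$$T(f)=\frac1L\int_L^{2L}f(\lambda)\sqrt{2\pi\lambda}\,\cos(\lambda t_1-\pi/4)\,d\lambda ,$$
and let $\phi(t)$ be the value of $T$ at $\lambda\mapsto J_0(\lambda t)$. For all $r>0$ we have $J_0(r)=\sqrt{2/(\pi r)}\cos(r-\pi/4)+O(r^{-3/2})$. Hence
$$\phi(t)=\frac1{L\sqrt t}\int_L^{2L}\{\cos(\lambda(t-t_1))+\sin(\lambda(t+t_1))\}\,d\lambda+O(L^{-1}t^{-3/2}).$$
For $0<t\le\operatorname{diam}S$, this gives
$$\phi(t_1)=t_1^{-1/2}+O(L^{-1}),\qquad|\phi(t)|\le\frac{Ct^{-3/2}}{1+L|t-t_1|}. \tag{6}$$

Apply $T$ to (5). Integration by parts gives $T(1)=O(L^{-1/2})$. In the double integral, the pairs with $||u-v|-t_1|\le2\varepsilon+L^{-1/2}$ have measure $O(\varepsilon+L^{-1/2})$, and $\phi(|u^D-v^D|)$ is bounded on them. On the other pairs it is $O(L^{-1/2}|u-v|^{-3/2})$, and $|u-v|^{-3/2}$ is integrable. Since $2\varepsilon\le L^{-1/2}+\varepsilon^2L^{1/2}$, we obtain
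$$T(R_D)=a\sum_{\xi\in x}\phi(|s^D-\xi^D|)+O(L^{-1/2}+a\varepsilon^2L^{1/2}). \tag{7}$$

The derivation of (7) did not use the condition on $\Delta$. We may therefore let the mesh tend to zero with $L$ fixed. Theorem 1 and (6) then give
$$T(R)\ge at_1^{-1/2}-CL^{-1/2}.$$
For the given partition, (6), (7) and the hypotheses give $T(R_D)\le Ca/K+CL^{-1/2}$. These constants do not depend on $K$ once it is large. Since $|T(f)|$ is at most $\sqrt{4\pi L}$ times the average of $|f|$ over $[L,2L]$, the lemma follows on taking $K$ large. $\square$

**Theorem 3.** *Let $d=2$, $\operatorname{card}(x)=n\ge1$ and $s\notin x$. Assume one of the following.*

*(A) $S=[0,1]^2$, the points of $V$ are interior, and $D^k$ is the grid of $N_k=k^2$ equal squares tagged at their centres.*

*(B) $D^k$ is a deterministic or random partition with at most $N_k$ cells and mesh at most $\varepsilon_k=o(N_k^{-1/8})$, and $(s,x)$ lies outside a certain Lebesgue null subset of $S^{n+1}$ determined by the laws of the $D^k$.*

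*Then:*

*(i) $\limsup_kN_k^{1/4}\sup_{c\in\mathcal C_2}\mathcal E(D^k,c)>0$.*

*(ii) For every sequence $0<\eta_k\to0$ there is an isotropic, almost surely continuous $\delta$ with*
$$\limsup_k\frac{N_k^{1/4}\log N_k}{\eta_k}\,\mathcal E(D^k)=\infty .$$
*It can be obtained from any isotropic, almost surely continuous $\delta_0$ of variance less than $M$ by adding an independent field of arbitrarily small variance.*

*Proof.* We first show that, for a suitable $\xi_1$ and some $\kappa>0$,
$$P\big(\Delta(D^k)\ge\kappa N_k^{-1/2}\big)\ge\kappa\quad\text{for infinitely many }k. \tag{8}$$

Under (A), Dirichlet's theorem gives a subsequence along which the distance from $(k-1)z$ to $\mathbb Z^2$ tends to zero for all $z\in V$. Since $z$ is interior, the fractional part of $kz$ tends to $z$. Thus
$$z^{D^k}=z+\{(\tfrac12,\tfrac12)-z\}/k+o(1/k).$$
All distances in $V$ are multiplied by $1-1/k+o(1/k)$. Taking $\xi_1$ farthest from $s$ gives (8).

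Under (B), consider a partition with at most $N$ cells. Let $A_r$ be the set of $(s,\xi)\in S^2$ with $||s^D-\xi^D|-|s-\xi||\le r$. By the Cauchy–Schwarz inequality, $|A_r|^2/|S|$ is at most the measure of the triples $(s,\xi,\xi')$ with $(s,\xi),(s,\xi')\in A_r$.

Let $\vartheta$ be the angle of such a triple at $s$. The triples with $|\sin\vartheta|\le\beta$ have measure $O(\beta)$. For fixed $\xi\ne\xi'$, the map $s\mapsto(|s-\xi|,|s-\xi'|)$ is at most two-to-one and has Jacobian $|\sin\vartheta|$. It sends the admissible $s$ into $N$ squares of side $2r$, one for each cell. The area formula gives
$$|A_r|^2\le C(\beta+Nr^2/\beta).$$
With $r=\beta N^{-1/2}$, we get $|A_r|\le C\sqrt\beta$.

By Fatou's lemma, the pairs $(s,\xi)$ for which $\sqrt{N_k}\,(|s^{D^k}-\xi^{D^k}|-|s-\xi|)\to0$ in probability form a set of measure at most $C\sqrt\beta$ for every $\beta>0$. They therefore form a null set. Exclude the configurations with $(s,\xi_1)$ in this set, and those in which two of the distances $|s-\xi|$ agree. For the remaining ones, the minimum defining $\Delta(D^k)$ is attained at $\xi_1$ for large $k$, and (8) follows.

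In both cases $N_k\to\infty$. For large $k$ satisfying (8), Lemma 3 applies with $L=K\sqrt{N_k}/\kappa$ on an event of probability at least $\kappa$. By Fubini's theorem, for all admissible $c_0$ and $a$ there is a $\lambda\in[L,2L]$ with
$$\mathcal E\big(D^k,c_0+aJ_0(\lambda\,\cdot)\big)\ge\kappa'aN_k^{-1/4}-CN_k^{-1/2}. \tag{9}$$
Here $\kappa'>0$ and $C$ may depend on $\kappa$, but not on $k$, $a$ or $c_0$. Taking $c_0=0$ and $a=M$ proves (i).

For (ii), fix $0<a\le M-\operatorname{Var}\delta_0(s)$. Choose indices $k_j$ satisfying (8), and write $n_j=N_{k_j}$ and $a_j=a4^{-j}/\log n_j$. Let them grow so quickly that the $n_j\ge3$ increase and
$$\eta_{k_j}\le4^{-j}/j,\qquad a_jn_j^{1/4}\ge j,\qquad a_{j+1}\le2^{-j}n_j^{-1/2}.$$
Let $\delta=\delta_0+\sum_j\sqrt{a_j}\,\delta_j$, where the fields are independent and $\delta_j$ has covariance $J_0(\lambda_j\,\cdot)$. Choose $\lambda_j$ successively from (9), with amplitude $a_j$ and with $c_0$ the covariance of the preceding terms.

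The later terms have total variance at most $n_j^{-1/2}$. By Lemma 1 they change the error by $O(n_j^{-1/2})$. Thus $\mathcal E(D^{k_j})\ge\kappa'a_jn_j^{-1/4}/2$ for large $j$, which gives the stated limit.

It remains to check continuity. Each $\delta_j$ has continuous paths and $\mathbb E(\delta_j(u)-\delta_j(v))^2\le\min(4,\lambda_j^2|u-v|^2)$. Dudley's entropy bound (Ledoux and Talagrand, 1991) gives
$$\mathbb E\sup_S|\delta_j|\le C+C\int_0^2\sqrt{\log(1+C\lambda_j/r)}\,dr\le C\sqrt{\log n_j}.$$
So $\sum_j\sqrt{a_j}\,\mathbb E\sup_S|\delta_j|<\infty$, and the series converges uniformly almost surely. $\square$

## 5 Partitions adapted to the data

Let $S=[0,1]^2$, divided into $N=k^2\ge4$ equal squares $Q_i$. We give each point of $V$ its own one-point cell. The field is then evaluated exactly at the data, as in Berman and Turner (1992) and Simpson et al. (2016). It remains to choose tags $\tau_i\in Q_i$ that work for every isotropic covariance. Put
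$$e_N(f)=\frac1N\sum_if(\tau_i)-\int_Sf .$$

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett (2019). Their theorem states that, for vectors $v_i$ of Euclidean norm at most one, there are random signs $\chi_i$ with $\mathbb E\exp\langle\alpha,\sum_i\chi_iv_i\rangle\le e^{20|\alpha|^2}$ for all $\alpha$. In particular,
$$\mathbb E\Big\langle\alpha,\sum_i\chi_iv_i\Big\rangle^2\le40|\alpha|^2. \tag{10}$$
The next lemma is a stratified form of the halving construction of Bansal and Jiang (2024); see also Dwivedi and Mackey (2024).

**Lemma 4.** *Let $\Phi$ be a measurable map from $S$ to a finite subset of a Euclidean unit ball. There are random points $\tau_i\in Q_i\setminus V$ such that, for all square integrable $f$ and all vectors $\alpha$,*
$$\mathbb Ee_N(f)^2\le\frac CN\int_Sf^2,\qquad\mathbb Ee_N(\langle\alpha,\Phi\rangle)^2\le\frac{C|\alpha|^2}{N^2}.$$
*The constant is absolute.*

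*Proof.* Start with $2^r\ge N$ independent uniform points in each square. The average of $f$ over these points is unbiased and has variance at most $N^{-2}\int f^2$.

When $n\ge2N$ points remain, pair them within squares as $(u_i,u_i')$. Apply (10) to the vectors $(\Phi(u_i)-\Phi(u_i'),\mathbf e_i)/\sqrt5$, where the $\mathbf e_i$ are orthonormal. Multiply all signs by one independent fair sign. Keep $u_i$ if $\chi_i=1$, and keep $u_i'$ otherwise.

The average of $f$ changes by $n^{-1}\sum_i\chi_i(f(u_i)-f(u_i'))$, which has conditional mean zero. By (10) in the coordinates $\mathbf e_i$, its conditional second moment is at most $C/n$ times the current average of $f^2$. That average is itself a martingale with mean $\int f^2$. For $f=\langle\alpha,\Phi\rangle$, the other coordinates give the bound $C|\alpha|^2/n^2$. Sum over $n=2N,4N,\dots,2^rN$. $\square$

**Theorem 4.** *Let $S=[0,1]^2$.*

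*(i) For $N=k^2\ge4$ there is a random partition $D$ with $N+q$ cells and mesh at most $\sqrt2/k$, whose law depends only on $N$ and $V$, such that for every moment functional on $V$ and every $M$-Lipschitz mean,*
$$\sup_{c\in\mathcal C_2}\mathcal E(D,c)\le CN^{-1}(\log N)^{1+3q/2}.$$

*(ii) Let $m$ be constant. For every deterministic or random partition with at most $N$ cells, which may depend on $x$, the supremum over $c\in\mathcal C_2$ of the mean absolute error in the posterior variance of $\Lambda$ is at least $1/(CN)$. Consequently $\sup_c\mathcal E(D,c)\ge1/(CN)$ for $h=\Lambda$ or for $h=\Lambda^2$.*

*Proof of (i).* Let $\ell=\lceil\log_2N\rceil$. Let $\Phi_0(u)$ be the vector of indicators that $u$ lies in the dyadic squares of side $2^{-j}$, $0\le j\le\ell$. For $z\in V$, let $\Phi_z(u)$ be the vector of indicators that $\log_2|u-z|$ lies in the dyadic subintervals of $[-\ell,1)$ of length $2^{-j}$, $0\le j\le\ell$. Apply Lemma 4 to
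$$\Phi=(\ell+1)^{-(q+1)/2}\,\Phi_0\otimes\bigotimes_{z\in V}\Phi_z .$$
The cells of $D$ are the singletons of $V$ and the sets $Q_i\setminus V$, tagged by $\tau_i$. As in Lemma 1, it suffices to bound the error in $\mathbb EF$.

*Step 1: linearization.* We have $Y^D_V=Y_V$ and $\Lambda(Y^D)-\Lambda(Y)=e_N(e^Y)$. With the tags fixed, Taylor's formula gives
$$\mathbb EF(Y^D)-\mathbb EF(Y)=e_N(g)+O\big(\mathbb E[|G(Y_V)|\,e_N(e^Y)^2]\big),$$
where $g(u)=\mathbb E[G(Y_V)\Psi'(\Lambda(Y))e^{Y(u)}]$. By Lemma 4, the mean of the remainder over the tags is at most $CN^{-1}\mathbb E[|G(Y_V)|\int_Se^{2Y}]\le C/N$.

Weighting the law of $Y$ by $e^{Y(u)}$ shifts its mean by $c(|u-\cdot|)$. Therefore
$$g(u)=e^{m(u)+c(0)/2}\,\mathbb E\big[G\big((Y(z)+c(|u-z|))_{z\in V}\big)\Psi'(A(u))\big],$$
where $A(u)=\int_Se^{c(|u-v|)}e^{Y(v)}dv$. By the binomial theorem, $g$ is a sum of boundedly many products
$$f_0(u)\prod_{z\in V}f_z(|u-z|),\qquad f_0(u)=e^{m(u)}\mathbb E[B\Psi'(A(u))]. \tag{11}$$
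Here $B$ does not depend on $u$ and has $\mathbb EB^2\le C$. Each $f_z$ has the form $c^je^{\beta c}$ with bounded $j$ and $\beta$. All factors in (11) are bounded by $C$, and Lemma 2 gives
$$|f_z(t)-f_z(t')|\le C|\log t-\log t'|^{1/2}. \tag{12}$$

*Step 2: regularity of $f_0$.* We show that, uniformly in $c$,
$$\|\nabla f_0\|_{L^2(S)}\le C. \tag{13}$$
We use a standard trace estimate (cf. Agmon and Hörmander, 1976). If $\psi\in L^2$ is supported in $S$, the integral of $|\hat\psi|^2$ with respect to arc length on any circle is at most $C\|\psi\|_{L^2}^2$. To see this, write $\psi=\psi\varrho$ with a fixed smooth compactly supported $\varrho$. Then $|\hat\psi|^2\le C|\hat\psi|^2*|\hat\varrho|$, and the integrals of $|\hat\varrho|$ over all circles are uniformly bounded.

The function $J_0(\lambda|u|)$ is the average of $e^{i\langle\zeta,u\rangle}$ over the circle $|\zeta|=\lambda$, which has length $2\pi\lambda$. A derivative contributes a factor of at most $\lambda$. So for smooth $\varphi$ supported in the interior of $S$,
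$$\Big|\iint\partial_j\varphi(u)J_0(\lambda|u-v|)\psi(v)\,du\,dv\Big|\le C\|\varphi\|_{L^2}\|\psi\|_{L^2},$$
uniformly in $\lambda$. The function $e^c$ is again an isotropic covariance, and hence a mixture of the $J_0(\lambda\,\cdot)$ with mass at most $e^M$. It follows that $\|\nabla A\|_{L^2(S)}\le C\|e^Y\|_{L^2(S)}$. Since $\Psi''$ is bounded and $m$ is Lipschitz, the chain rule and Minkowski's inequality give (13).

*Step 3: approximation of (11).* Let $P_j$ denote averaging over dyadic squares of side $2^{-j}$. By (13) and Poincaré's inequality, $\|f_0-P_jf_0\|_{L^2}\le C2^{-j}$. The values of $(P_j-P_{j-1})f_0$ on these squares therefore have sum of squares at most $C$. Telescoping gives $P_\ell f_0=\langle\alpha_0,\Phi_0\rangle$ with $|\alpha_0|^2\le C\ell$.

Treat $r\mapsto f_z(2^r)$ in the same way, using its values at the left endpoints of the dyadic intervals. Level $j$ has $(\ell+1)2^j$ coefficients, each $O(2^{-j/2})$ by (12). This gives a bounded approximation $\langle\alpha_z,\Phi_z\rangle$ with $|\alpha_z|^2\le C\ell^2$. Its error is $O(2^{-\ell/2})$ outside the disc of radius $2^{-\ell}$ about $z$, and hence $O(N^{-1/2})$ in $L^2(S)$.

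Multiplying these bounded approximations, we can write (11) as $\langle\alpha,\Phi\rangle+f$ with
$$|\alpha|^2\le C\ell^{q+1}\cdot\ell\cdot\ell^{2q},\qquad\int_Sf^2\le C/N.$$
By Lemma 4, the mean of $|e_N(g)|$ is at most $C\ell^{1+3q/2}/N$. $\square$

*Proof of (ii).* Take $c=MJ_0(\lambda\,\cdot)$ and let $\lambda\to\infty$. The prior variance of $\Lambda(Y)$ is $e^{2m+M}\iint(e^{c(|u-v|)}-1)\,du\,dv$, which tends to zero. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}[\Lambda(Y)|x]\le C\,\mathbb E[(\Lambda-\mathbb E\Lambda)^2p(x|Y)]\le C(\operatorname{Var}\Lambda)^{1/2}\to0 .$$

For a fixed partition, the covariance matrix at the tags tends to $M$ times the identity. By Lemma 1, the posterior moments of $\Lambda(Y^D)$ converge to those of $\sum_iw_ie^{y_i}$, where the $y_i$ are independent with densities proportional to
$$\exp\{n_iy-w_ie^y-(y-m)^2/(2M)\},\qquad n_i=\operatorname{card}(x\cap C_i).$$
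The variance of $e^{y_i}$ is a positive continuous function of $(n_i,w_i)$ on the compact set $\{0,\dots,\operatorname{card}(x)\}\times[0,1]$. The limiting posterior variance is therefore at least $\sum_iw_i^2/C\ge1/(CN)$. Fatou's lemma extends the bound to random partitions. The last assertion follows because the posterior means of $\Lambda$ are bounded. $\square$

## 6 Example

Consider the model used by Waagepetersen (2004) for 126 Scots pine saplings in the unit square. It has constant mean $\mu$, covariance $\sigma^2e^{-t/\alpha}$ with $\alpha$ fixed, and a compactly supported prior for $(\mu,\sigma)$. The partitions are $k\times k$ grids tagged at the cell centres.

The exponential covariance is valid in $\mathbb R^3$. By Theorem 1 and Remark 1, the posterior means and variances of $\mu$, $\sigma$, $Y(s)$ and $\Lambda(Y)$ therefore have error $O(1/k)$. This is of smaller order than the $L^2$ error of the step function itself, which is $k^{-1/2}$. The same rate holds if $\alpha$ is given any proper prior on $(0,\infty)$.

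Now fix the parameters, and take any nonempty pattern and any further site $s$ in the open square. By Theorem 3(ii), adding an independent continuous isotropic field of arbitrarily small variance can make the error in the posterior mean of $Y(s)$ exceed
$$\frac1{\sqrt k\,\log k\,\log\log k}$$
for infinitely many $k$. By Theorem 1(ii), the error is $o(k^{-1/2}/\log k)$ for every such perturbation.

All these results concern a fixed pattern, and the constants may grow quickly with its size. The logarithmic factor in Theorem 4(i) also grows with the number of points. That theorem thus identifies the best exponent, but it does not establish a gain at practical grid sizes. We do not know whether its logarithmic factor can be removed.
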